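# Adaptive Estimation of Heavy Tails in the Hall Model with an Unknown Continuum of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study i.i.d. samples from a distribution whose tail is the sum of a leading power $Cx^{-\gamma}$, a signed mixture of powers with exponents in a closed set $K\subset(\gamma,\infty)$, and a remainder $O(x^{-b})$. The minimax rate for the tail index is shown to be $n^{-\omega/2+o(1)}$. Here $\omega$ is the probability that planar Brownian motion started at $\gamma$ reaches the line $\operatorname{Re}s=\gamma/2$ before it meets $K$ or the line $\operatorname{Re}s=b$. The Hall–Welsh exponent is the case of empty $K$. If the mixing measure changes sign finitely many times, one estimator that knows neither $K$ nor $b$ attains this rate, in every $L_{2p}$-norm and almost surely. Adaptation to all $K$ is possible if and only if the number of sign changes allowed is $o(\log n)$.

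## 1 Introduction

Power tails describe insurance claims, financial losses and network traffic, and the probabilities of rare events in such data are governed by the tail index $\gamma$. The standard estimator of $\gamma$ is due to Hill [15]. For tails of the form $Cx^{-\gamma}(1+O(x^{-\gamma\beta}))$, Hall [13] obtained the rate $n^{-\beta/(2\beta+1)}$, and Hall and Welsh [14] proved that it cannot be improved; see also [10, 19]. Procedures that do not need to know $\beta$ were developed in [2, 6, 12, 18].

A faster rate requires information on how the tail deviates from a pure power. Reduced-bias estimators [4, 11] estimate a second power term and remove it. The confidence sets of [7] allow finitely many terms, whose exponents are tied to one unknown parameter. Politis, Vasiliev and Vorobeychikov [20] consider the Hall model with two terms. They seek adaptive estimators that have guaranteed accuracy in all $L_{2p}$-norms, converge almost surely, and come close to the parametric rate. For known $\beta$ they state the almost sure rate $n^{-\beta/(\beta+1)+\varepsilon}$ for the squared error.

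These works model at most finitely many terms. They do not use the structure of a heterogeneous population whose lighter components have exponents filling an interval. Nor do they use that of a second-order term such as $x^{-\gamma(1+\beta)}/(1+\log x)$, which is also a continuous mixture of powers.

This paper determines how close one can get to the parametric rate when the secondary exponents form an arbitrary closed set. The optimal exponent is a harmonic measure. For example, for Hall sums with positive coefficients and an unbounded number of terms, all secondary exponents being at least $\gamma(1+\beta)$, the rate is
$$n^{-\frac1\pi\arccos\frac1{1+2\beta}+o(1)} .$$
For small $\beta$ this exponent is about $2\sqrt\beta/\pi$, while the Hall–Welsh exponent is about $\beta$.

The main point is that the set of exponents need not be known, provided the coefficients do not change sign too often. We find the exact order of the number of sign changes at which adaptation breaks down. All rates are determined up to factors $n^{o(1)}$, and computational questions are not considered.

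Several ideas come from other areas. Harmonic measure is known to govern the stability of analytic continuation [23]. Brown and Grabovsky [3] found an arcsine exponent for the extrapolation of completely monotone functions, and Polyanskiy and Wu [21] computed statistical moduli of continuity by complex analysis. Our use of squared test functions follows the error analysis of the Lanczos method [16], and the zeros of these functions are a variant of weighted Fekete points [22]. Inference through all models lying in a confidence band follows Donoho [8].

## 2 Adaptive tail estimation

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, and put $\bar F=1-F$. We consider the generalized Hall model
$$\bar F(x)=Cx^{-\gamma}+\int x^{-s}\mu(ds)+R(x),\qquad x\ge1, \tag{1}$$
where $\mu$ is a finite signed measure. Let $K\subseteq\mathbb R$ be closed, $0<b\le\infty$, $A\ge2$ and $0\le m\le\infty$. Denote by $\mathscr H(K,b,A,m)$ the set of all $F$ having a representation (1) that satisfies the following.

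**Assumption (H).**

1. $C,\gamma\in[1/A,A]$, the total variation of $\mu$ is at most $A$, and $|R(x)|\le Ax^{-b}$. For $b=\infty$ the last condition means $R=0$.
2. $\mu$ is supported on $K\cap[\gamma+1/A,\infty)$, and $b\ge\gamma+1/A$.
3. $\mu$ has at most $m$ sign changes. That is, $\pm\prod_{i=1}^k(s-t_i)\,\mu(ds)$ is a nonnegative measure for some choice of sign and some real $t_1,\dots,t_k$ with $k\le m$. For $m=\infty$ this condition is omitted.

The numbers $\gamma=\gamma_F$ and $C=C_F$ are determined by $F$. The case $\mu=0$ is the Hall–Welsh class.

We measure the error of the whole tail, including its extrapolation beyond the sample, by
$$\ell(G,F)=\sup_{x\ge1}\frac{|\log(\bar G(x)/\bar F(x))|}{1+\log x}.$$
Letting $x\to\infty$ gives $|\gamma_G-\gamma_F|\le\ell(G,F)$. We therefore prove upper bounds for $\ell$ and lower bounds for the tail index.

From now on $\gamma>0$, the set $K\subset(\gamma,\infty)$ is closed in $\mathbb R$, and $\gamma<b\le\infty$. For Brownian motion $Z$ in the complex plane with $Z_0=\gamma$, define
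$$\omega=\omega(\gamma,K,b)=P\big(Z\text{ hits }\{\operatorname{Re}s=\gamma/2\}\text{ before }K\cup\{\operatorname{Re}s=b\}\big). \tag{2}$$
Then $0<\omega\le1$. Since $\omega$ depends on $\gamma$, uniform statements refer to the classes
$$\mathscr F_n(K,m)=\{F\in\mathscr H(K,b,A,m):\ |\gamma_F-\gamma|\le1/\log n\},\qquad n\ge3 .$$
The letter $c$ denotes positive constants that do not depend on $n$.

The first two theorems form the main result.

**Theorem 1** *Let $m_n\to\infty$ and $m_n=o(\log n)$. There are estimators $\hat F_n$, depending only on the sample and on $(m_n)$, such that for all $\gamma,K,b,A$, all $p\ge1$ and all $\varepsilon>0$,*
$$\sup_{F\in\mathscr F_n(K,m_n)}E\,\ell^{2p}(\hat F_n,F)\le c\,n^{-p(\omega-\varepsilon)},\qquad n\ge3. \tag{3}$$
*For every $F\in\mathscr H(K,b,A,m)$ with $m<\infty$ and $\gamma_F=\gamma$,*
$$\lim_{n\to\infty}n^{\omega-\varepsilon}\,\ell^2(\hat F_n,F)=0\quad\text{a.s.} \tag{4}$$

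**Theorem 2** *(a) For all $\gamma,K,b$, all sufficiently large $A$ and all $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathscr F_n(K,0)}P\big(|T_n-\gamma_F|\ge n^{-\omega/2-\varepsilon}\big)\ge\tfrac12, \tag{5}$$
*where the infimum is over all estimators. This remains true if $\mu$ is required to be nonnegative with finite support.*

*(b) Let $K$ be a finite union of nondegenerate intervals, and let $F_0\in\mathscr H(K,b,A,m)$ have tail index $\gamma$. Suppose that $F_0$ has a density at least $cx^{-\gamma-1}$ on $(1,\infty)$, and that its measure $\mu$ has a continuous nonvanishing density in the interior of $K$. Then (5) holds with the supremum taken over only two distributions: $F_0$ and some $F_{1,n}\in\mathscr H(K,b,2A,m)$.*

Confidence intervals cannot in general adapt to the exponent of the remainder [5]. They can adapt to $K$.

**Theorem 3** *Let $b$, $A$ and $m<\infty$ be known. There is an interval $I_n$ that covers $\gamma_F$ with probability at least $1-2n^{1-\log n}$ for every $n\ge3$ and every $F\in\mathscr H(\mathbb R,b,A,m)$. For all $\gamma$, $K$ and $\varepsilon>0$, all large $n$ and all $F\in\mathscr F_n(K,m)$, its length is at most $n^{-\omega/2+\varepsilon}$ with at least the same probability.*

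Sign changes matter only for adaptation, and the condition $m_n=o(\log n)$ is exact.

**Theorem 4** *(a) If $K$ is known, there are estimators satisfying (3) and (4) with no restriction on the sign changes.*

*(b) Suppose that $\limsup m_n/\log n>0$. For all $\gamma$ and $b$ there are intervals $K_1,K_2$ and a number $\omega^*<\min_i\omega(\gamma,K_i,b)$ such that, for all sufficiently large $A$,*
$$\limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathscr F_n(K_1,m_n)\cup\mathscr F_n(K_2,m_n)}P\big(|T_n-\gamma_F|\ge n^{-\omega^*/2}\big)\ge\tfrac12 .$$

## 3 Estimation in the generalized Hall model

### 3.1 The estimator

Let $F_n$ be the empirical distribution function, and put
$$d(F,G)=\sup_{x\ge1}\Big|\sqrt{\bar F(x)}-\sqrt{\bar G(x)}\Big|,\qquad \eta_n=\frac{\log n}{\sqrt n},\qquad \Omega_n=\{d(F_n,F)\le\eta_n\}.$$
For every $F$,
$$1-P(\Omega_n)\le2n\,e^{-n\eta_n^2}=2n^{1-\log n}. \tag{6}$$

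To see this, write $n\bar F_n(x)=N(\bar F(x))$, where $N(q)$ counts how many of $n$ independent uniform variables are below $q$. Define $q_k^\pm$ by $\sqrt{q_k^\pm}=\sqrt{k/n}\pm\eta_n$ whenever the right side lies in $[0,1]$. If $\Omega_n$ fails, then by monotonicity either $N(q_k^-)\ge k$ for some $k\ge1$, or $N(q_k^+)\le k$ for some $k\le n-1$. The Kullback–Leibler divergence between Bernoulli laws with parameters $q,q'$ is at least $(\sqrt q-\sqrt{q'})^2$. By Chernoff's inequality each of these $2n$ events has probability at most $e^{-n\eta_n^2}$.

Choose $A_n\to\infty$ so that
$$2\le A_n\le2+(\log n)^{1/4},\qquad m_n\log A_n=o(\log n). \tag{7}$$
Let $\hat b$ be the largest number in $\{j/n:1\le j\le n^2\}$ for which the set
$$\{G\in\mathscr H(\mathbb R,\hat b,A_n,m_n):\ d(F_n,G)\le\eta_n\} \tag{8}$$
is not empty. Define $\hat F_n$ to be any member of this set. If there is no such $\hat b$, let $\hat F_n(x)=1-1/x$ for $x\ge1$.

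Thus we select a model that fits the data and whose remainder decays fastest. The constraints in (8) are Borel in the sample and the parameters, so a universally measurable choice exists by the Jankov–von Neumann theorem [17]. The bounds below hold for every such choice.

### 3.2 An extremal function

The same function will give both the upper and the lower bounds.

Let $0<a<a'\le\infty$ and $S=\{a<\operatorname{Re}s<a'\}$. Let $E\subset(a,a')$ be compact and $\gamma\in(a,a')\setminus E$. Put
$$v(s)=\frac{a'-\operatorname{Re}s}{a'-a},$$
with $v=1$ if $a'=\infty$. This is the probability that Brownian motion started at $s$ leaves $S$ through the left side. Let $w\le v(\gamma)$ be the probability that, started at $\gamma$, it does so without visiting $E$.

**Lemma 1** *For every $L\ge1$ there is a function $h$, analytic on $\bar S$ and real on the real axis, whose zeros $s_1,\dots,s_N$ are simple and lie in $E$. It has the following properties, with $c$ independent of $L$.*

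*(i) $|h(\operatorname{Re}s)|\le|h(s)|\le e^{-L(1-v(s))}$ on $\bar S$. The second inequality is an equality on $\partial S$, and an asymptotic equality as $|s|\to\infty$.*

*(ii) $|h|\le e^{-L}$ on $E$, $\ |h'(s_j)|\ge e^{-L}/c$, and $N\le cL$.*

*(iii) $e^{-L(1-w)-o(L)}\le|h(\gamma)|\le e^{-L(1-w)}$ as $L\to\infty$, and $|h'/h|\le cL$ in a fixed neighbourhood of $\gamma$.*

*Proof.* For $t\in(a,a')$ put
$$B_t(s)=\frac{\sin\frac{\pi(s-t)}{2(a'-a)}}{\sin\frac{\pi(s+t-2a)}{2(a'-a)}}\quad(a'<\infty),\qquad B_t(s)=\frac{s-t}{s+t-2a}\quad(a'=\infty).$$
This function is analytic on $\bar S$ and has a single simple zero, at $t$. Its modulus equals $1$ on $\partial S$ and tends to $1$ at infinity. Hence $g(s,t)=-\log|B_t(s)|$ is the Green function of $S$. From $|B_t|\le1$ and $|\sin(x+i\tau)|^2=\sin^2x+\sinh^2\tau$ we get $|B_t(s)|\ge|B_t(\operatorname{Re}s)|$. For $a'=\infty$ this inequality is immediate.

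Minimize
$$\sum_{i<j}g(s_i,s_j)-L\sum_i v(s_i)$$
over all finite configurations in $E$ of any size $N$, the empty one included. On $E\times E$ the function $g$ is lower semicontinuous and bounded below by a positive constant. The expression is therefore positive when $N>cL$, and the minimum is attained at $N\le cL$ distinct points.

Adding a point or removing a point cannot decrease the expression. Hence
$$U(s):=\sum_j g(s,s_j)\ge Lv(s)\quad(s\in E),\qquad \sum_{j\ne i}g(s_i,s_j)\le Lv(s_i). \tag{9}$$
Define $h(s)=e^{-L(s-a)/(a'-a)}\prod_jB_{s_j}(s)$, omitting the exponential if $a'=\infty$. Then
$$\log|h|=-L(1-v)-U .$$
Property (i) follows from the properties of $B_t$. Property (ii) follows from (9) and $\inf_{t\in E}|B_t'(t)|>0$. The bound on $h'/h$ follows from $N\le cL$.

For the rest of (iii) we use two classical facts; see [1, Chapter 5] and [9, Part 2, Chapter IX]. Let $\mathscr Q$ be the set of nonnegative superharmonic functions on $S$ that are at least $v$ on $E$.

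* The reduced function $\inf_{q\in\mathscr Q}q(\gamma)$ equals the expectation of $v$ at the first visit to $E$ of Brownian motion started at $\gamma$, counted as zero if the motion leaves $S$ first. By the strong Markov property this value is $v(\gamma)-w$.
* (Maria–Frostman domination principle.) If the Green potential of a compactly supported measure is finite, and is at most a nonnegative superharmonic function $q$ on the support of the measure, then it is at most $q$ on all of $S$.

By (9), $U/L\in\mathscr Q$. So $U(\gamma)\ge L(v(\gamma)-w)$, which is the upper bound for $|h(\gamma)|$.

For the lower bound, take any sequence $L\to\infty$. Along a subsequence the measures $\nu_L=L^{-1}\sum_j\delta_{s_j}$ converge weakly to a finite measure $\nu$ on $E$. Each $t\in\operatorname{supp}\nu$ is a limit of zeros $t_L$. By (9), for every $M$,
$$\int\min\{g(t_L,s),M\}\,\nu_L(ds)\le v(t_L)+M/L .$$
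The function $\min\{g,M\}$ is continuous on $E\times E$. Letting $L\to\infty$ and then $M\to\infty$, we find that the potential of $\nu$ is at most $v$ on $\operatorname{supp}\nu$. In particular it is finite everywhere. By the two facts above,
$$\lim U(\gamma)/L=\int g(\gamma,s)\,\nu(ds)\le v(\gamma)-w .$$
Since the original sequence was arbitrary, (iii) follows. ∎

### 3.3 Stability of the fit

In the next statement only one of the two distributions needs to have its exponents in $K$. This is the source of adaptivity.

**Lemma 2** *Let $b<\infty$. Let*
$$F\in\mathscr H(K,b_F,A_n,\infty),\qquad G\in\mathscr H(\mathbb R,b_G,A_n,m_n)\cup\mathscr H(K,b_G,A_n,\infty)$$
*depend on $n$ in any way such that $b_F,b_G\ge b$, $\gamma_F\to\gamma$ and $d(F,G)\le2\eta_n$. Then*
$$\ell(G,F)\le n^{-\omega(\gamma,K,b)/2+o(1)} .$$

*Proof.* Write $A=A_n$, $\eta=\eta_n$ and $\Lambda=\log(1/\eta)$, and take $n$ large. Fix $\delta\in(0,\gamma/8)$. The notation $V\preceq W$ means $V\le n^{o(1)}W$, uniformly in the other variables, for this fixed $\delta$.

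Apply Lemma 1 with
$$a=\gamma/2-2\delta,\qquad a'=b+\delta,\qquad E=K\cap(0,b],\qquad L=\Lambda/2 .$$
From the line $\operatorname{Re}s=\gamma/2$, Brownian motion reaches $\operatorname{Re}s=a$ before $\operatorname{Re}s=\gamma$ with probability $\gamma/(\gamma+4\delta)$. Hence $w\ge\omega\gamma/(\gamma+4\delta)$. Take $\delta$ so small that $w>2\delta/\gamma$, and put
$$r=\eta^{\,w-2\delta/\gamma},\qquad u=\frac{\Lambda}{a'-a}.$$
It suffices to prove $\ell(G,F)\preceq r$, because $\delta$ can be arbitrarily small.

*Step 1. Rough bounds.* By Assumption (H), for $y\ge0$,
$$\left|\frac{\bar G(e^y)}{C_Ge^{-\gamma_Gy}}-1\right|\le2A^2e^{-y/A}. \tag{10}$$
Put $y_1=A\log(4A^2)$. Applying (10) at $y+y_1$ and using monotonicity gives $\bar G(e^y)\ge(2A)^{-1}e^{-Ay_1}e^{-\gamma_Gy}$. Also $\bar G(e^y)\le3Ae^{-\gamma_Gy}$. By (7), therefore,
$$\bar G(e^y)=n^{o(1)}e^{-\gamma_Gy}\quad\text{uniformly in }y\ge0. \tag{11}$$
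The same relations hold for $F$.

At $y=\sqrt{\log n}$, the bound $d(F,G)\le2\eta$ gives $\bar G(e^y)/\bar F(e^y)\to1$. By (10),
$$|\gamma_F-\gamma_G|\le\frac{2\log A+o(1)}{\sqrt{\log n}}=o(1/A).$$
Thus $\gamma_G\to\gamma$, and the support of $\mu_G$ lies to the right of both $\gamma_F$ and $\gamma_G$.

*Step 2. Analytic test functions.* From now on $\mu_F$ and $\mu_G$ denote the restrictions of these measures to $(0,b]$. Put
$$\sigma=C_F\delta_{\gamma_F}-C_G\delta_{\gamma_G}+\mu_F-\mu_G,\qquad D(y)=\int e^{-sy}\sigma(ds).$$
Then
$$|\bar F(e^y)-\bar G(e^y)-D(y)|\le4Ae^{-by},\qquad y\ge0. \tag{12}$$
For $y\ge0$ combine this with $|\bar F-\bar G|\le2\eta(\sqrt{\bar F}+\sqrt{\bar G})$. For $y<0$ use $\operatorname{supp}\sigma\subset(0,b]$. We obtain
$$|D(y)|\preceq\eta\,e^{-(a+\delta)y}\,\mathbf 1(y\ge0)+e^{-by},\qquad y\in\mathbb R. \tag{13}$$

Let $H$ be analytic and $O(|s|^{-2})$ on $\bar S$, and suppose that
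$$\int|H(a+i\tau)|\,d\tau\preceq1,\qquad\int|H(a'+i\tau)|\,d\tau\preceq\eta .$$
We claim that
$$\Big|\int H\,d\sigma\Big|\preceq\eta^{1-2\delta/\gamma}. \tag{14}$$

The integral $\phi(y)=(2\pi i)^{-1}\int H(s)e^{sy}ds$ has the same value along every vertical line in $\bar S$. Hence $|\phi(y)|\preceq\min\{e^{ay},\eta e^{a'y}\}$, and the two terms of the minimum are equal at $y=u$. Fourier inversion gives $H(s)=\int\phi(y)e^{-sy}dy$ for $a<s<a'$, so $\int H\,d\sigma=\int\phi D\,dy$. By (13),
$$\int|\phi D|\,dy\preceq\int_0^\infty\eta e^{-\delta y}dy+\int_{-\infty}^u\eta e^{\delta y}dy+\int_u^\infty e^{-(b-a)y}dy\preceq\eta e^{\delta u}.$$
Since $a'-a>\gamma/2$, this proves (14).

*Step 3. The sign changes.* Suppose first that $G\in\mathscr H(\mathbb R,b_G,A_n,m_n)$. Among the points $t_i$ of Assumption (H) for $G$, keep those in $[\gamma_G+1/A,b]$. The other factors $s-t_i$ are nonzero and of constant sign on this interval. Define
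$$\Psi(s)=\pm h^2(s)\Big(1-\frac{\gamma_F}s\Big)\Big(1-\frac{\gamma_G}s\Big)\prod_i\Big(1-\frac{t_i}s\Big).$$
By Step 1 the sign can be chosen so that $\Psi\,d\mu_G$ is a nonnegative measure. Since $m_n=o(\log n)$, we have $|\Psi|\preceq|h|^2$ on $\bar S$. By Lemma 1,
$$|\Psi(s)|\preceq e^{-u(\operatorname{Re}s-a)}\ \text{ on }\bar S,\qquad|\Psi|\preceq\eta\ \text{ on }E. \tag{15}$$

Apply (14) to $H(s)=\Psi(s)/s^2$. The two leading atoms contribute nothing, and $\int|\Psi|\,d|\mu_F|\preceq\eta$. In the integral with respect to $\mu_G$ there is no cancellation. Therefore
$$\int|\Psi|\,d|\sigma|\preceq\eta^{1-2\delta/\gamma}. \tag{16}$$

If instead $G\in\mathscr H(K,b_G,A_n,\infty)$, define $\Psi$ without the product over $i$. Both $\mu_F$ and $\mu_G$ are then supported on $E$, and (16) follows directly from (15).

*Step 4. A bound for $D$.* Put $\gamma_*=\min\{\gamma_F,\gamma_G\}$ and $\xi=\gamma_*-\Lambda^{-2}$, and let $z=\xi+i\tau$. For real $t>\xi$ we have $|1-t/z|\ge\min\{1,(t-\xi)/\xi\}$. Since $\xi\to\gamma$, Lemma 1(i), (iii) and (7) give
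$$|\Psi(z)|\ge h^2(\xi)\,\Lambda^{-4}(cA)^{-m_n-2}\ge n^{-o(1)}\eta^{1-w}. \tag{17}$$

By (15), the function
$$H_z(s)=e^{(s-z)^2}\,\frac{\Psi(s)-\Psi(z)e^{-u(s-z)}}{s-z}$$
satisfies the conditions of (14) uniformly in $\tau$. On the support of $\sigma$ we have $\operatorname{Re}(s-z)\ge\Lambda^{-2}$ and $|e^{(s-z)^2}|\le ce^{-\tau^2}$. Define
$$J(z)=\int\frac{e^{(s-z)^2-u(s-z)}}{s-z}\,\sigma(ds).$$
Then (14) and (16) give $|\Psi(z)J(z)|\preceq\eta^{1-2\delta/\gamma}$, so $|J(z)|\preceq r$ by (17). Directly from the definition, $|J(z)|\preceq e^{-\tau^2}$. Using the first bound for $|\tau|\le\Lambda$ and the second elsewhere, we get
$$\int|J(\xi+i\tau)|\,d\tau\preceq r .$$

Let $\Phi$ be the standard normal distribution function. For $\operatorname{Re}\zeta>0$ one has $\int_{\mathbb R}\Phi(y/\sqrt2)e^{-\zeta y}dy=e^{\zeta^2}/\zeta$. Consequently
$$J(z)=\int_{\mathbb R}\Phi\Big(\frac{y-u}{\sqrt2}\Big)D(y)e^{zy}\,dy .$$
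The first factor of the integrand is at least $1/2$ for $y\ge u$. Fourier inversion now gives
$$|D(y)|\preceq r\,e^{-\xi y},\qquad y\ge u. \tag{18}$$

*Step 5. The relative error.* Put $\lambda(y)=\log(\bar G(e^y)/\bar F(e^y))$. Recall that $r$ tends to zero like a power of $n$. We treat three ranges of $y$.

For $0\le y\le u$, the bound $d(F,G)\le2\eta$ and (11) give
$$|e^{\lambda(y)/2}-1|\preceq\eta e^{\gamma u/2}\le\eta e^{(\gamma-a)u}=\eta^{v(\gamma)}\le r .$$
Hence $|\lambda(y)|\preceq r$.

For $u\le y\le2\Lambda^2$ we have $e^{-\xi y}\le e^2e^{-\gamma_*y}$ and
$$e^{-(b-\gamma_*)y}\preceq\eta^{\,v(\gamma)-\delta/(a'-a)}\le r .$$
By (12), (18) and (11),
$$|\bar F(e^y)-\bar G(e^y)|\preceq r\,e^{-\gamma_*y}\preceq r\max\{\bar F(e^y),\bar G(e^y)\}.$$
Again $|\lambda(y)|\preceq r$.

For $y\ge\Lambda^2$, by (10), $\lambda(y)$ differs from the affine function $\log(C_G/C_F)-(\gamma_G-\gamma_F)y$ by at most $8A^2e^{-\Lambda^2/A}\le r$. By the previous case, the modulus of this affine function is $\preceq r$ at $y=\Lambda^2$ and at $y=2\Lambda^2$. Hence $|\lambda(y)|\preceq r(1+y)$ for all $y\ge\Lambda^2$.

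Together the three ranges give $\ell(G,F)\preceq r$. ∎

### 3.4 Proofs of Theorems 1, 3 and 4(a)

Fix $b_0\in(\gamma,b)$. For large $n$, every $F\in\mathscr F_n(K,m_n)$ belongs to $\mathscr H(\mathbb R,\lceil nb_0\rceil/n,A_n,m_n)$. So on $\Omega_n$ we have $\hat b\ge b_0$ and $d(\hat F_n,F)\le2\eta_n$. Lemma 2, with $b_0$ in place of $b$, applies to arbitrary sequences of such pairs. It therefore gives
$$\ell(\hat F_n,F)\le n^{-\omega(\gamma,K,b_0)/2+o(1)}\quad\text{on }\Omega_n,$$
uniformly in $F$ and in the sample. By continuity of Brownian paths, $\omega(\gamma,K,b_0)\uparrow\omega(\gamma,K,b)$ as $b_0\uparrow b$.

Outside $\Omega_n$, the two-sided bounds preceding (11) give $\ell(\hat F_n,F)\le c\log n$. Together with (6) this proves (3). The Borel–Cantelli lemma gives (4), and Theorem 1 is proved.

For Theorem 3, let $I_n$ be the smallest closed interval containing all $\gamma_G$ with $G\in\mathscr H(\mathbb R,b,A,m)$ and $d(F_n,G)\le\eta_n$. On $\Omega_n$ it contains $\gamma_F$. On the same event Lemma 2 bounds $|\gamma_G-\gamma_F|$ for all these $G$, exactly as above.

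For Theorem 4(a), replace $\mathscr H(\mathbb R,\hat b,A_n,m_n)$ in (8) by $\mathscr H(K,\hat b,A_n,\infty)$ and use the second case of Lemma 2. ∎

## 4 Lower bounds

We construct a perturbation that moves the leading exponent but cannot be detected from $n$ observations.

Let $E\subset(\gamma,b)$ be compact. Apply Lemma 1 with $a=\gamma/2$, $a'=b$ and $L=\frac12\log n$, so that $w=\omega(\gamma,E,b)$. Put
$$\Delta=n^{-w/2}L^{-3},\qquad\gamma'=\gamma-\Delta .$$
For $0\le\theta\le1/L$ define
$$Q_\theta(s)=\frac{\Delta\,h(\gamma-\theta)}{(s-\gamma)(s-\gamma')\,h(s-\theta)},\qquad\psi_\theta(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma/2+\theta}Q_\theta(s)e^{-sy}ds .$$
The function $\psi_\theta$ is real. All the following estimates are uniform in $\theta$.

By Lemma 1(iii), the numerator of $Q_\theta$ is at most $cL^{-3}e^{-L}$ in modulus. On the line of integration $|h(s-\theta)|=1$. Plancherel's theorem therefore gives
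$$\int_0^\infty\psi_\theta^2(y)e^{\gamma y}dy\le cL^{-6}e^{-2L}=o(1/n). \tag{19}$$

For $y\ge0$, move the line of integration to $\operatorname{Re}s=b+\theta$, or close the contour to the right if $b=\infty$. This is justified by Lemma 1(i). The residue of $Q_\theta$ at $\gamma$ is $1$. Its residue at $\gamma'$ is $-e^{O(L\Delta)}$, by Lemma 1(iii). Its residues at the points $s_j+\theta$ are $O(L^{-3})$, by Lemma 1(ii). Thus
$$\psi_\theta(y)=-e^{-\gamma y}+(1+o(1))e^{-\gamma'y}+\sum_{j=1}^N\kappa_j(\theta)e^{-(s_j+\theta)y}+\rho_\theta(y), \tag{20}$$
where the coefficient $1+o(1)$ does not depend on $y$, and
$$|\kappa_j(\theta)|\le cL^{-3},\qquad N\le cL,\qquad|\rho_\theta(y)|\le cL^{-3}e^{-by}.$$
If $b=\infty$, then $\rho_\theta=0$. Since $\gamma'<\gamma$, (20) implies $\psi_\theta(y)\ge-o(1)e^{-\gamma y}$.

Let $\psi$ be either $\psi_0$ or the average of $\psi_\theta$ over $\theta\in[0,1/L]$. Let $F_0$ have leading term $Cx^{-\gamma}$, and suppose that under $F_0$ the variable $\log X$ has a density $f_0(y)\ge ce^{-\gamma y}$ on $y>0$. Define $F_1$ by adding $C\gamma\psi$ to this density and normalizing the total mass to one. For large $n$ this is a probability distribution, and the normalizing factor tends to $1$.

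The first term of (20) cancels the leading term of $F_0$. Hence $F_1$ has tail index $\gamma'$ and leading coefficient $C+o(1)$. Its measure $\mu$ and the constant in its remainder change by $o(1)$.

By (19),
$$\int\Big(\frac{dF_1}{dF_0}-1\Big)^2dF_0\le c\int_0^\infty\frac{\psi^2}{f_0}\,dy=o(1/n).$$
So the total variation distance between the laws of the two samples tends to zero. The events $\{|T_n-\gamma|<\Delta/2\}$ and $\{|T_n-\gamma'|<\Delta/2\}$ are disjoint. Therefore
$$\inf_{T_n}\max_{i=0,1}P_{F_i}\big(|T_n-\gamma_{F_i}|\ge\Delta/2\big)\ge\tfrac12-o(1). \tag{21}$$
It remains to choose $E$ and $F_0$.

*Proof of Theorem 2(a).* Take $E=K\cap(\gamma,b_0]$. As $b_0\uparrow b$ we have $\omega(\gamma,E,b)\downarrow\omega$, so we may assume $w<\omega+\varepsilon$. Take $\psi=\psi_0$ and
$$f_0(y)=\frac\gamma2\Big(e^{-\gamma y}+\sum_j|\kappa_j(0)|e^{-s_jy}\Big),$$
placing the remaining probability at $X=1$. Then $C=1/2$. The measures $\mu$ of both $F_0$ and $F_1$ are nonnegative and supported on $\{s_1,\dots,s_N\}\subset K$. For large $A$ and $n$ both distributions lie in $\mathscr F_n(K,0)$, and (21) gives (5). ∎

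*Proof of Theorem 2(b).* Planar Brownian motion almost surely misses the finitely many endpoints of the intervals forming $K$. We can therefore choose a compact $E$ in the interior of $K\cap(\gamma,b)$ with $w<\omega+\varepsilon$.

Use the given $F_0$ and the averaged $\psi$. After averaging, the sum in (20) corresponds to a measure on $E+[0,1/L]$ whose density is at most $cL\cdot N\cdot L^{-3}=o(1)$ in modulus. On this set the modulus of the density of $\mu$ is bounded away from zero. So the perturbation changes neither the support nor the signs of $\mu$. Thus $F_1\in\mathscr H(K,b,2A,m)$ for large $n$, and (21) applies. ∎

*Proof of Theorem 4(b).* Let $K_1,K_2$ be short disjoint closed intervals around two fixed points of $(\gamma,b)$, and put $E=K_1\cup K_2$. By the second inequality in (9), the number $N_i$ of zeros in $K_i$ satisfies
$$(N_i-1)\min_{K_i\times K_i}g\le L .$$
The minimum tends to infinity as the interval shrinks. Hence we can fix the intervals so that $\max\{N_1,N_2\}\le m_n$ for infinitely many $n$.

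With positive probability, Brownian motion crosses one of the two intervals, avoids the other, and leaves the strip on the left. Hence $w<\min_i\omega(\gamma,K_i,b)$. Choose $\omega^*$ strictly between these two numbers.

Take $\psi=\psi_0$ and
$$f_0(y)=\frac\gamma2\Big(e^{-\gamma y}-\sum_{s_j\in K_1}\kappa_j(0)e^{-s_jy}\Big),$$
again placing the remaining probability at $X=1$. Since $\sum_j|\kappa_j(0)|\to0$, we have $f_0(y)\ge ce^{-\gamma y}$. The measure $\mu$ of $F_0$ has $N_1$ atoms, all in $K_1$. That of $F_1$ has $N_2$ atoms, all in $K_2$. For infinitely many $n$, therefore, $F_0\in\mathscr F_n(K_1,m_n)$ and $F_1\in\mathscr F_n(K_2,m_n)$. The claim follows from (21). ∎

## 5 Examples and numerical values

**Countably many exponents.** Planar Brownian motion does not hit countable sets. For a countable closed $K$, formula (2) is the gambler's ruin probability
$$\omega=\frac{b-\gamma}{b-\gamma/2}.$$
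With $b=\gamma(1+\beta)$ we get $\omega/2=\beta/(2\beta+1)$. So $\hat F_n$ attains the Hall–Welsh exponent on the whole Hall–Welsh class. For the two-term model of [20] we have $b=\infty$ and $\omega=1$. The almost sure rate for the squared error is then $n^{-1+\varepsilon}$, with all parameters unknown.

**An interval of exponents.** Let $s_*=\gamma(1+\beta)$ and $K=[s_*,b]$ with $b<\infty$. Put
$$\zeta(s)=\sin\frac{\pi(2s-\gamma)}{4b-2\gamma}.$$
The function $\frac2\pi\operatorname{Re}\arccos(\zeta(s)/\zeta(s_*))$ is bounded and harmonic in the strip $\gamma/2<\operatorname{Re}s<b$ with $K$ removed. It equals $1$ on the left side, and $0$ on $K$ and on the right side. Therefore
$$\omega=\frac2\pi\arccos\frac{\zeta(\gamma)}{\zeta(s_*)}.$$

For $b=\infty$ and $K=[s_*,\infty)$, the same argument with $\zeta(s)=2s-\gamma$ gives
$$\frac\omega2=\frac1\pi\arccos\frac1{1+2\beta}. \tag{22}$$
By Theorems 1 and 2(a), this is the minimax exponent for finite Hall sums with positive coefficients and an unbounded number of terms. Table 1 compares it with the exponent obtained when these terms are treated as an unstructured remainder.

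**Table 1** Exponent of $1/n$ in the error of the tail index

| $\beta$ | 0.05 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| Hall–Welsh, $\beta/(2\beta+1)$ | 0.045 | 0.083 | 0.167 | 0.250 | 0.333 | 0.400 |
| Formula (22) | 0.137 | 0.186 | 0.268 | 0.333 | 0.392 | 0.436 |

**A logarithmic second-order term.** For $0<C<1$ and $\kappa>0$, let
$$\bar F(x)=Cx^{-\gamma}+(1-C)\,x^{-\gamma(1+\beta)}(1+\log x)^{-\kappa},\qquad x\ge1 .$$
Here $\mu$ is a multiple of a gamma distribution shifted to start at $\gamma(1+\beta)$. The estimator $\hat F_n$ attains the exponent (22) without any information on the form of $F$. By Theorem 2(b), no estimator attains a larger exponent both at this distribution and at its neighbours in the model.

## References

1. ARMITAGE, D. H. and GARDINER, S. J. (2001). *Classical Potential Theory*. Springer, London.
2. BOUCHERON, S. and THOMAS, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9** 2751–2792.
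3. BROWN, H. J. and GRABOVSKY, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
4. CAEIRO, F., GOMES, M. I. and PESTANA, D. (2005). Direct reduction of bias of the classical Hill estimator. *REVSTAT* **3** 113–136.
5. CARPENTIER, A. and KIM, A. K. H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electron. J. Statist.* **8** 2066–2110.
6. CARPENTIER, A. and KIM, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.
7. *Honest confidence sets for the tail index under second-order bias of unknown exponent* (2026). Preprint, arXiv:2612.08077.
8. DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.
9. DOOB, J. L. (1984). *Classical Potential Theory and Its Probabilistic Counterpart*. Springer, New York.
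10. DREES, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* **26** 434–448.
11. FEUERVERGER, A. and HALL, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* **27** 760–781.
12. GRAMA, I. and SPOKOINY, V. (2008). Statistics of extremes by oracle estimation. *Ann. Statist.* **36** 1619–1648.
13. HALL, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. Ser. B* **44** 37–42.
14. HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.
15. HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.
16. KANIEL, S. (1966). Estimates for some computational techniques in linear algebra. *Math. Comp.* **20** 369–378.
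17. KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.
18. LEDERER, J., SABOURIN, A. and TAHERI, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
19. NOVAK, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. arXiv:1403.3278.
20. POLITIS, D. N., VASILIEV, V. A. and VOROBEYCHIKOV, S. E. (2018). Adaptive estimation of heavy tail distributions with application to Hall model. In *Nonparametric Statistics*. Springer.
21. POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
22. SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.
23. TREFETHEN, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* **60** 901–915.
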